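\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,dsfont}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Rce}{\widehat{\mathcal{R}}^{\bm{\gamma},\mathsf{ce}}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Separating Feature Spread from Class Means\\ in Class-Sensitive Margin Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Class-sensitive margin bounds are used to explain why classes with more variable features are harder to learn. The cross-entropy bound of Zhu et al.\ (2026), however, depends on a class only through the sum of its squared mean and its squared spread, so it cannot tell the two apart. We determine how they enter separately. In our bound, the squared mean is capped at the number of classes $K$ and multiplied by a factor that vanishes with the spread. The complexity term is always smaller than the original by a factor of order $K$, with no logarithmic loss, and it can tend to zero where every bound based on second moments is of constant order. For the error of a single class, the means drop out altogether. No assumption on the feature distribution is needed. We also prove lower bounds, for all $K$, sample sizes and class weights, under mild conditions on the means and spreads. They match up to a universal constant for the margin risk that our bound controls. For the 0-1 risk they match up to a constant for a single class, for large means, and when the spread dominates, and up to one logarithm in general.
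\end{abstract}

\section{Introduction}

Classifiers trained on balanced data can be much less accurate on some classes than on others. \citet{zhu} relate this disparity to feature variability through a generalization bound for linear heads. Suppose there are $K$ classes with $n$ examples each, $N=Kn$, the weight vectors have norm at most $\Lambda$, and class $k$ has margin $\gamma_k$. Let $\hat{\bm\mu}_k$ be the empirical feature mean of class $k$ and $\|\hat{\mathbf s}_k\|_2^2$ its mean squared deviation, and put
\begin{equation}\label{eq:MS}
\hat M_k=\Lambda^2\|\hat{\bm\mu}_k\|_2^2/\gamma_k^2,\qquad
\hat S_k=\Lambda^2\|\hat{\mathbf s}_k\|_2^2/\gamma_k^2 .
\end{equation}
Their main result (Proposition~1 there) bounds the risk by the empirical margin cross-entropy:
\begin{equation}\label{eq:source}
\cR(f)\le \frac{1}{\ln 2}\Rce(f)+4\sqrt2\,K\sqrt{\frac1N\sum_{k=1}^K(\hat M_k+\hat S_k)}+\mathcal O(1/\sqrt N).
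\end{equation}
The sum $\hat M_k+\hat S_k$ is just the normalized second moment of the features. A fully collapsed class is therefore charged as much as a widely scattered class with the same feature norm. Sharpening the dependence on $K$ does not change this.

In this work we show that mean and spread play different roles. With $L=\ln(en)$ and a universal constant $C$, the complexity term of Eq.~\eqref{eq:source} can be replaced by
\begin{equation}\label{eq:intro}
C\sqrt{\frac1N\sum_{k=1}^K\Big[\hat S_k+\min\Big\{1,\frac{\hat S_k}{L^2}\Big\}\cdot\min\{\hat M_k,K\}\Big]} .
\end{equation}
The leading factor $K$ is gone, the effect of the means saturates, and the whole term vanishes with the spreads. Eq.~\eqref{eq:intro} is a simplified form of our main result (Proposition~\ref{prop:main}), which allows any weighting of the classes. Putting all weight on one class gives a per-class guarantee whose complexity term involves the spread of that class and no mean (Corollary~\ref{cor:class}).

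We then show that the complexity measure in Proposition~\ref{prop:main} is the exact order of the worst-case gap between a margin risk and the training cross-entropy (Proposition~\ref{prop:lower}). For the 0-1 risk, the same holds in three regimes (Corollary~\ref{cor:exact}). Outside them, our upper and lower bounds differ by a factor of at most $\mathcal O(L)$.

\section{Related Work}

\noindent\textbf{Multi-class margin bounds.}
Eq.~\eqref{eq:source} uses class-sensitive Rademacher complexity, as in \citet{cortes}. Covering arguments in the $\ell_\infty$ norm give a better dependence on $K$, at the price of logarithmic factors and of the largest feature norm \citep{lei,foster}. For maxima of $K$ linear functions with unit weights and inputs, a Rademacher bound of order $\ln(N/K)\sqrt{K\ln K/N}$ is attributed to Zhivotovskiy by \citet[Theorem~6]{attias}. For two classes and bounded features, \citet{larsen} determine the tight trade-off with the training margin loss. All these results use uncentered feature norms.

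\para{Bounds based on within-class variability.}
\citet{chuang} bound the gap by a Wasserstein distance between two samples of the same class. Their bound is free of the means, but for isotropic spread in high dimension it is of the order of the spread itself, with no decay in $n$. \citet{galanti} and \citet{luthra} use within-class variances to bound the error of the nearest-mean classifier. Our bound holds for all heads of bounded norm and does not depend on the dimension.

\para{Proof techniques.}
Perturbing the weights by Gaussian noise is standard in PAC-Bayes margin analysis \citep{langford}, and \citet{appert} use it at several scales. Bounding selection bias by mutual information is due to \citet{russo} and \citet{xu}; \citet{bu} give a per-example version. Our inequality~\eqref{eq:broadcast} is the minimum-energy form of the converse for the Gaussian broadcast channel \citep{bergmans}, a converse that \citet{guo11} derive from the I-MMSE identity. Absorbing fluctuations into a negative term, as in Lemma~\ref{lem:central}, is the idea behind offset Rademacher complexity \citep{liang}.

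\section{Method}\label{sec:method}

\noindent\textbf{Setup.}
Let $K,n\ge2$. The training set contains $n$ draws from each class-conditional distribution $\mathbb P_k$, all independent. This is the conditional law of an i.i.d.\ sample given labels with equal class counts, the case treated by \citet{zhu}. As in their proof, the encoder $\phi:\mathcal X\to\R^d$, the radius $\Lambda>0$ and the margins $\bm\gamma>\bm0$ are fixed independently of the sample, and
\[
\cF=\{(\vx,y)\mapsto \vw_y^\top\phi(\vx)\ :\ \|\vw_y\|_2\le\Lambda\text{ for all }y\in[K]\}.
\]
The $\bm\gamma$-margin cross-entropy is
\[
\ell_{\bm\gamma,\mathsf{ce}}(f,\vx,y)=\ln\Big[1+\sum_{y'\ne y}e^{(f(\vx,y')-f(\vx,y))/\gamma_y}\Big].
\]
Let $\cR_k(f)$ be the error probability on class $k$, and $\Rce_k(f)$ the average of $\ell_{\bm\gamma,\mathsf{ce}}$ over the training examples of that class. For a fixed probability vector $\alpha$ on $[K]$, put $\cR_\alpha=\sum_k\alpha_k\cR_k$ and $\Rce_\alpha=\sum_k\alpha_k\Rce_k$. We omit $\alpha$ when it is uniform.

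\para{Notations.}
We write $a\wedge b=\min\{a,b\}$, $L=\ln(en)$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. The statistics $\hat M_k,\hat S_k$ are those of Eq.~\eqref{eq:MS}, where $\|\hat{\mathbf s}_k\|^2$ is the average of $\|\phi(\vx)-\hat{\bm\mu}_k\|^2$ over the $n$ examples of class $k$.

\begin{definition}[Mean--spread complexity]
For $M,S\in[0,\infty)^K$, let $\tau_k=1\wedge(S_k/L^2)$ and
\begin{equation}\label{eq:C}
\fC_\alpha(M,S)=\max_{\substack{\theta\ge0\\ \sum_k\theta_k\le K}}\sum_{k=1}^K\alpha_k
\left[\min\Big\{1,\sqrt{\frac{S_k}{n}}\Big\}+
\min\Big\{\tau_k,\ \sqrt{\frac{\theta_kS_k}{n}}+\sqrt{\frac{\tau_k\,(\theta_kM_k\wedge K)}{n}}\Big\}\right].
\end{equation}
\end{definition}

The first term in the bracket accounts for examples whose normalized distance from the class mean is at most of order $L$. There the problem is effectively binary. The remaining examples form a fraction $\mathcal O(\tau_k)$ of the class, and only on them can the head exploit the mean or the many competing labels. The variable $\theta_k$ is the part of the total squared weight norm that the head spends on class $k$.

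\subsection{Discussion with Existing Work}

When $\alpha$ is uniform and all classes have the same $M$ and $S$, concavity in $\theta$ shows that $\theta_k=1$ is optimal. Hence
\[
\fC\asymp \min\Big\{1,\sqrt{\frac Sn}\Big\}+\min\Big\{\tau,\sqrt{\frac{\tau\,(M\wedge K)}{n}}\Big\}.
\]
In this case Eq.~\eqref{eq:source} gives order $K\sqrt{(M+S)/n}$. The covering bounds give $\sqrt{(M+S)/n}$ times logarithmic factors, provided all feature norms are comparable.

For example, take $K\asymp\sqrt n$, $M=n$ and $S=1$. All these earlier bounds are vacuous, and by Proposition~\ref{prop:second} no complexity term that sees only $M+S$ can tend to zero. The Wasserstein term of \citet{chuang} can also be of order one. In contrast, $\fC\asymp n^{-1/4}/\ln n$.

This comparison concerns statements of the form~\eqref{eq:source}, with the cross-entropy on the right. Several of the earlier results also hold with the smaller empirical ramp loss, which we do not claim for ours.

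\section{Theoretical Analysis}

We first introduce the losses used in the analysis. Three lemmas then lead to the upper bound, and the lower bounds follow. Proofs not given here are in Appendix~\ref{app}.

\subsection{Preliminaries}

Let $\gamma_f(\vx,y)=f(\vx,y)-\max_{y'\ne y}f(\vx,y')$ be the margin of $f$.

\begin{definition}[Logistic margin loss]
With $u=\gamma_f(\vx,y)/\gamma_y$, let
\[
\ell^\circ(f,\vx,y)=\min\{1,\log_2(1+e^{-u})\}\cdot\mathds 1(u\le1),\qquad
\cR^\circ_\alpha(f)=\sum_k\alpha_k\E_{\vx\sim\mathbb P_k}\ell^\circ(f,\vx,k).
\]
\end{definition}

This loss dominates the ramp loss and the 0-1 loss, so $\cR_\alpha\le\cR_\alpha^\circ$.

We represent an example of class $k$ by its \emph{normalized feature} $x=\Lambda\phi(\vx)/\gamma_k$. We represent $f$ by the $K\times d$ matrix $W$ with rows $w_y=\vw_y/\Lambda$. Suprema over $W$ range over matrices with rows of norm at most one, so $\|W\|_F^2\le K$. Let $p(z)=\mathrm{softmax}(z)$. On class $k$ the cross-entropy equals $-\ln p_k(Wx)$. We write $\ell_k^\circ(W,x)$ for the loss $\ell^\circ$ on this class and set
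\[
\psi_k(W,x)=\min\{3,-\log_2p_k(Wx)\}.
\]
Throughout, $\epsilon$ is a vector of independent uniform signs.

\subsection{Feature Spread Controls Overall and Per-Class Generalization}

The first lemma writes softmax exactly as a Gaussian smoothing of a bounded function. The noise level does not depend on $K$.

\begin{lemma}[Softmax as a Gaussian average]\label{lem:softmax}
Let $h_k=p_k(1+p_k-\|p\|^2)$. Then $0\le h_k\le1$. If $T$ is exponential with mean one and $g\sim\mathcal N(0,I_K)$ is independent of $T$, then $p_k(z)=\E\,h_k(z+\sqrt T g)$ for all $z\in\R^K$.
\end{lemma}

The second lemma divides the weight norm among groups of examples. It also caps what a group can gain from lying far from the origin.

\begin{lemma}[Shared weight budget]\label{lem:budget}
Partition the coordinates of $\epsilon$ into groups $J$, and let $W=W(\epsilon)$ be any $\R^{K\times d}$-valued function of $\epsilon$. There are numbers $v_J\ge0$ with $\sum_Jv_J\le\E\|W\|_F^2$ and the following property. For every group $J$, label $k$, and fixed vectors $\bar x$, $(x_j)_{j\in J}$ with $\|x_j-\bar x\|\le\rho$,
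\[
\E\sum_{j\in J}\epsilon_j\,p_k(Wx_j)\le\frac{\sqrt\pi}{2}\sqrt{|J|}\,
\Big(\rho\sqrt{v_J}+\min\big\{\|\bar x\|\sqrt{v_J},\,C\sqrt K\big\}\Big).
\]
\end{lemma}

The third lemma treats examples near the class center. If only one competing label is relevant there, the problem is binary. If two are, the cross-entropy exceeds the margin loss by an amount that absorbs most of the fluctuation.

\begin{lemma}[Examples near the center]\label{lem:central}
Fix a label $k$, a vector $\bar x$, and $m\ge1$ pairs $(x_j^+,x_j^-)$ whose radii $\rho_j=\max_\pm\|x_j^\pm-\bar x\|$ are at most $a$. With $Q=\sum_j\rho_j^2$,
\[
\E\sup_W\sum_{j=1}^m\big[\ell_k^\circ(W,x_j^{\epsilon_j})-\psi_k(W,x_j^{-\epsilon_j})\big]
\le C\sqrt Q+Ce^{13a}\sqrt{Q/m}.
\]
\end{lemma}

Neither $K$ nor $\|\bar x\|$ appears on the right. We apply Lemma~\ref{lem:central} up to radius $L/26$ and Lemma~\ref{lem:budget} to dyadic shells beyond it. This gives the main result, proved in Section~\ref{app:main}.

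\begin{proposition}[Mean--spread bound]\label{prop:main}
For any distributions $\mathbb P_1,\dots,\mathbb P_K$, any class weights $\alpha$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:main}
\cR_\alpha(f)\le\cR_\alpha^\circ(f)\le\frac1{\ln2}\Rce_\alpha(f)+C\,\fC_\alpha(\hat M,\hat S)
+12\|\alpha\|\sqrt{\frac{\ln(1/\delta)}{2n}} .
\end{equation}
\end{proposition}

\begin{corollary}[Overall error]\label{cor:overall}
With probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
\cR(f)\le\frac1{\ln2}\Rce(f)
+C\sqrt{\frac1N\sum_{k=1}^K\Big[\hat S_k+\Big(1\wedge\frac{\hat S_k}{L^2}\Big)(\hat M_k\wedge K)\Big]}
+12\sqrt{\frac{\ln(1/\delta)}{2N}} .
\]
\end{corollary}

\begin{proof}
In Eq.~\eqref{eq:C}, keep the second argument of both outer minima and use $\theta_kM_k\wedge K\le(1+\theta_k)(M_k\wedge K)$. Then apply Cauchy--Schwarz with $\sum_k\theta_k\le K$.
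\end{proof}

\begin{corollary}[Per-class error]\label{cor:class}
With probability at least $1-\delta$, for every $f\in\cF$ and every $k$,
\[
\cR_k(f)\le\frac1{\ln2}\Rce_k(f)+C\sqrt{\frac{\hat S_k}{n}}
+C\min\Big\{\frac{\hat S_k}{L^2},\sqrt{\frac{K\hat S_k}{n}}\Big\}+12\sqrt{\frac{\ln(K/\delta)}{2n}} .
\]
\end{corollary}

\begin{proof}
If $\alpha$ is the point mass at $k$, then $\theta_k=K$ is optimal. Since $\tau_k\le S_k$, the square root involving $M_k$ is at most $\sqrt{KS_k/n}$. Thus
\begin{equation}\label{eq:nomean}
\fC_\alpha(M,S)\le2\,\fC_\alpha(0,S).
\end{equation}
A union bound over $k$ finishes the proof.
\end{proof}

\noindent\textbf{Remark.}
Corollary~\ref{cor:class} supports the aim of the representation regularizer of \citet{zhu}: shrinking the spread of a class drives its complexity term to zero, whatever the means and the other classes are. For the logit margins, the term in Corollary~\ref{cor:overall} is at most $C\sqrt{(1+K/L^2)\sum_k\hat S_k/N}$. At fixed $\sum_k\gamma_k$, their Lagrangian calculation shows that this expression is minimized by $\gamma_k\propto\|\hat{\mathbf s}_k\|^{2/3}$, a rule that ignores the means. Margins chosen this way must be estimated on separate data for the guarantee to apply.

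\subsection{Matching Lower Bounds}

Define the worst-case gap
\[
\fG_\alpha(M,S)=\sup\ \E\sup_{f\in\cF}\Big[\cR_\alpha(f)-\frac1{\ln2}\Rce_\alpha(f)\Big].
\]
The outer supremum is over all dimensions $d$ and all distributions whose normalized features in class $k$ satisfy $\|\E x\|^2\le M_k$ and $\E\|x-\E x\|^2\le S_k$. Define $\fG^\circ_\alpha$ in the same way with $\cR_\alpha^\circ$ in place of $\cR_\alpha$.

\begin{proposition}[Exact order]\label{prop:lower}
For all $M,S$ we have $\fG_\alpha(M,S)\le\fG_\alpha^\circ(M,S)\le C\,\fC_\alpha(M,S)$. There is a universal $C_0\ge1$ such that, if $M_k\ge C_0\ln^2(eN)$ and $S_k\ge n^{-2}$ for all $k$, then
\[
\fG^\circ_\alpha(M,S)\ge c\,\fC_\alpha(M,S),\qquad
\fG_\alpha(M,S)\ge c\,\fC_\alpha(M/L^2,S)\ge\frac cL\,\fC_\alpha(M,S).
\]
This holds for all $K,n\ge2$, all $\alpha$, and any rule for breaking ties.
\end{proposition}

The proof is in Section~\ref{app:lower}. The condition on $M_k$ is of the order needed to fit the training data. Indeed, by convexity, $\Rce_k(f)\ge\ln(1+(K-1)e^{-2\hat M_k^{1/2}})$, so a training loss below $1/n$ forces $\hat M_k\ge\frac14\ln^2(N/4)$.

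\begin{corollary}[Exact order for the 0-1 risk]\label{cor:exact}
Under the conditions of Proposition~\ref{prop:lower}, $\fG_\alpha(M,S)\asymp\fC_\alpha(M,S)$ in each of the following cases: (i) $\alpha$ is a point mass; (ii) $M_k\le S_k$ for all $k$; (iii) $M_k\ge KL^2$ for all $k$.
\end{corollary}

\begin{proof}
In cases (i) and (ii), Eq.~\eqref{eq:nomean} holds. In case (iii), replacing $\theta_k$ by $(1+\theta_k)/2$ shows that $\fC_\alpha(M/L^2,S)\ge\fC_\alpha(M,S)/\sqrt2$.
\end{proof}

\noindent\textbf{Remark.}
Let $K=n\to\infty$. With $S_k=L^2$ and $M_k=KL^2$, the overall gap stays of constant order although $\sum_kS_k/N\to0$. So the means cannot simply be deleted from Corollary~\ref{cor:overall}. With $M_k=S_k=C_0\ln^2(eN)$, the per-class gap stays of constant order although $(M_k+S_k)/n\to0$. So the Rademacher complexity of a single linear score, which is used in the per-class remark of \citet{zhu}, does not control the per-class gap uniformly in $K$.

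\medskip
Finally, if only second moments are used, the factor $K$ in Eq.~\eqref{eq:source} can be deleted without enlarging the numerical constant, and the resulting order is optimal.

\begin{proposition}[Second-moment bound]\label{prop:second}
With probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
\cR(f)\le\frac1{\ln2}\Rce(f)+\frac{2\sqrt\pi}{\ln2}\sqrt{\frac1N\sum_{k=1}^K(\hat M_k+\hat S_k)}+3\sqrt{\frac{\ln(2/\delta)}{2N}},
\]
where $2\sqrt\pi/\ln2<5.2<4\sqrt2$. Conversely, if $V_k\ge2C_0\ln^2(eN)$ for all $k$ and $K\max_kV_k^2\le n\sum_kV_k$, then $\fG(V/2,V/2)\ge c\sqrt{\sum_kV_k/N}$.
\end{proposition}

\section{Conclusion}

We have replaced the second moment in the class-sensitive bound of \citet{zhu} by a complexity measure that separates mean from spread. The spread alone controls the per-class gap. The means affect the overall gap only through examples far from their class center, and their effect saturates. The measure has the exact order for the logistic margin risk. For the 0-1 risk with means of intermediate size, a factor of at most $\mathcal O(\ln n)$ remains open. As in the original analysis, the encoder and the margins are fixed in advance, and we do not account for learning them on the same sample.

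\appendix
\section{Missing Proofs}\label{app}

\subsection{Standard Results}

For a bounded set $\mathcal T\subset\R^m$, put $\mathsf r(\mathcal T)=\big(\E\sup_{t\in\mathcal T}|\sum_j\epsilon_jt_j|^2\big)^{1/2}$. Mutual information is denoted by $\MI$ and measured in nats. We use the following facts.

\begin{itemize}
\item[(F1)] \emph{Contraction} \citep[Theorem~4.12]{ledoux}, \citep[Lemma~5.7]{mohri}. If each $\varphi_j:\R\to\R$ is $\lambda$-Lipschitz, then $\E\sup_{\mathcal T}\sum_j\epsilon_j\varphi_j(t_j)\le\lambda\E\sup_{\mathcal T}\sum_j\epsilon_jt_j$. If also $\varphi_j(0)=0$, then $\mathsf r(\{(\varphi_j(t_j))_j:t\in\mathcal T\})\le2\lambda\,\mathsf r(\mathcal T)$.

\item[(F2)] \emph{Bounded differences} \citep{mcdiarmid}. Let $F$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\ln\E e^{\lambda(F-\E F)}\le\lambda^2\sum_ic_i^2/8$. In particular, $F\le\E F+(\frac12\sum_ic_i^2\ln\frac1\delta)^{1/2}$ with probability at least $1-\delta$.

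\item[(F3)] \emph{Donsker--Varadhan inequality.} For bounded $F$, we have $\E F(X,Z)\le\MI(X;Z)+\ln\E e^{F(X',Z)}$, where $X'$ is a copy of $X$ independent of $Z$.

\item[(F4)] \emph{I-MMSE} \citep{guo05}. Let $X$ be a finitely supported random vector and $G$ an independent standard Gaussian vector. Then $\MI(X;\sqrt sX+G)=\frac12\int_0^s\mathrm{mmse}(u)\,du$. Here $\mathrm{mmse}(u)=\E\|X-\E[X\mid\sqrt uX+G]\|^2$ is nonincreasing and at most $\E\|X\|^2$.

\item[(F5)] \emph{Sign patterns} \citep{warren,goldberg}. Any $m\ge K$ real polynomials of degree at most three in $K$ variables take at most $(24em/K)^K$ sign patterns in $\{-1,0,1\}^m$.

\item[(F6)] \emph{Pseudo-dimension} \citep{dudley,haussler}. A class of $[0,1]$-valued functions of pseudo-dimension at most $V$, $V\ge1$, satisfies $\E\sup_g\sum_{j=1}^m\epsilon_jg(z_j)\le C\sqrt{Vm}$ for all $z_1,\dots,z_m$.
\end{itemize}

The loss $\ell_k^\circ$ is upper semicontinuous and the set of matrices $W$ is compact, so the suprema involving $\ell_k^\circ$ below are measurable.

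\subsection{Proof of Lemma~\ref{lem:softmax}}

Since $p_k^2\le\|p\|^2\le1$, we have $0\le h_k\le p_k+p_k^2(1-p_k)\le1$. From $\partial_yp_k=p_k(\delta_{ky}-p_y)$ we get
\[
\Delta p_k=p_k\sum_y\big[(\delta_{ky}-p_y)^2-p_y(1-p_y)\big]=2p_k(\|p\|^2-p_k).
\]
Thus $h_k=p_k-\frac12\Delta p_k$. Let $u(t)=\E p_k(z+\sqrt tg)$. The derivatives of $p_k$ are bounded, so the heat equation gives $u'(t)=\frac12\E\Delta p_k(z+\sqrt tg)$. Hence
\[
\E h_k(z+\sqrt Tg)=\int_0^\infty e^{-t}\big(u(t)-u'(t)\big)\,dt=u(0)=p_k(z).\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:budget}}

\noindent\textbf{Step 1: the budgets.}
Let $G$ be an independent standard Gaussian $K\times d$ matrix, and $Y_t=W+\sqrt tG$. We claim that for any positive numbers $t_J$,
\begin{equation}\label{eq:broadcast}
\sum_Jt_J\,\MI(\epsilon_J;Y_{t_J})\le\tfrac12\E\|W\|_F^2 .
\end{equation}
Number the groups so that $t_1\ge\dots\ge t_r$, and put $t_{r+1}=t_r$. Let $\epsilon^{(i)}$ be the signs of group $i$, and define $F_i(t)=t\,\MI(W;Y_t\mid\epsilon^{(1)},\dots,\epsilon^{(i)})$. Applied conditionally, (F4) shows that $F_i(t)$ is the average of a nonincreasing function over $[0,1/t]$. So $F_i$ is nondecreasing, and $0\le F_i\le\frac12\E\|W\|_F^2$.

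The groups are independent, and $Y_t$ depends on $\epsilon$ only through $W$. By the chain rule,
\[
t_i\,\MI(\epsilon^{(i)};Y_{t_i})\le t_i\,\MI(\epsilon^{(i)};Y_{t_i}\mid\epsilon^{(1)},\dots,\epsilon^{(i-1)})
=F_{i-1}(t_i)-F_i(t_i)\le F_{i-1}(t_i)-F_i(t_{i+1}).
\]
The sum over $i$ telescopes, which proves Eq.~\eqref{eq:broadcast}. Set $v_J=2\sup_{t>0}t\,\MI(\epsilon_J;Y_t)$. The $t_J$ can be chosen separately, so $\sum_Jv_J\le\E\|W\|_F^2$.

\para{Step 2: one group.}
We may assume $\rho>0$, since the case $\rho=0$ follows by taking a limit. Put $\xi_j=x_j-\bar x$ and fix $t>0$. With further independent $g_j\sim\mathcal N(0,I_K)$, define
\[
Z_j=Y_{t/\rho^2}\,\xi_j+\sqrt{t(1-\|\xi_j\|^2/\rho^2)}\;g_j,\qquad Z=(Z_j)_{j\in J}.
\]
Given $\epsilon$, the vector $W\bar x+Z_j$ has law $\mathcal N(Wx_j,tI_K)$. By data processing, $\MI(\epsilon_J;Z)\le\rho^2v_J/(2t)$.

Let $\mathcal B=\{0\}$ if $\bar x=0$, and $\mathcal B=\R^K$ otherwise. Define
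\[
\Psi(\epsilon_J,z)=\sup_{b\in\mathcal B}\sum_{j\in J}\epsilon_j\big(h_k(b+z_j)-\tfrac12\big),\qquad
\bar\Psi(z)=\E_{\epsilon}\Psi(\epsilon_J,z).
\]
Flipping one sign changes $\Psi$ by at most one. By (F2) and (F3),
\[
\E\big[\Psi(\epsilon_J,Z)-\bar\Psi(Z)\big]\le\inf_{\lambda>0}\Big(\frac{\MI(\epsilon_J;Z)}{\lambda}+\frac{\lambda|J|}{8}\Big)
\le\frac{\rho\sqrt{|J|v_J}}{2\sqrt t}.
\]
Since $W\bar x\in\mathcal B$ and $\E\epsilon_j=0$, it follows that
\[
\E\sum_{j\in J}\epsilon_jh_k(Wx_j+\sqrt tg)\le\frac{\rho\sqrt{|J|v_J}}{2\sqrt t}+\sup_z\bar\Psi(z).
\]
Integrate against $e^{-t}dt$. Lemma~\ref{lem:softmax} and $\int_0^\infty e^{-t}t^{-1/2}dt=\sqrt\pi$ give
\begin{equation}\label{eq:group}
\E\sum_{j\in J}\epsilon_jp_k(Wx_j)\le\frac{\sqrt\pi}2\rho\sqrt{|J|v_J}+\sup_z\bar\Psi(z).
\end{equation}

\para{Step 3: the two alternatives.}
If the center is $0$, then $\bar\Psi=0$. Applying Eq.~\eqref{eq:group} with center $0$ and radius $\rho+\|\bar x\|$ gives the first alternative in the minimum.

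For the second, put $a_y=e^{b_y}e^{z_y}$ and $\Sigma=\sum_ya_y$, where $b,z\in\R^K$. Then
\[
h_k(b+z)=a_k\Big(\Sigma^2+a_k\Sigma-\sum_ya_y^2\Big)\Big/\Sigma^3 .
\]
For fixed $z$ and $s\in\R$, the sign of $h_k(b+z)-s$ is therefore the sign of a cubic polynomial in $(e^{b_y})_{y\in[K]}$. If the class $\{h_k(b+\cdot):b\in\R^K\}$ pseudo-shatters $m\ge K$ points, (F5) gives $2^m\le(24em/K)^K$, and so $m\le CK$. By (F6), $\bar\Psi\le C\sqrt{K|J|}$. Substituting in Eq.~\eqref{eq:group} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:central}}

\noindent\textbf{Step 1: a smooth surrogate with a free offset.}
Fix a nondecreasing $C^\infty$ function $\varphi$ that equals the identity on $[0,2]$, is constant on $[3,\infty)$, and satisfies $\varphi(s)\le s\wedge3$. Let $\chi(t)=\varphi(\log_2(1+e^t))$.

The derivative $\chi'$ vanishes for large $t$, and it decays exponentially with all its derivatives as $t\to-\infty$. It is thus a Schwartz function, so $\chi'(t)=\int e^{i\omega t}\nu(\omega)\,d\omega$ with $\nu$ integrable. Consequently
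\[
\chi(b+t)-\chi(b)=\int e^{i\omega b}\,\frac{e^{i\omega t}-1}{i\omega}\,\nu(\omega)\,d\omega .
\]
The real and imaginary parts of the fraction are $1$-Lipschitz in $t$ and vanish at $t=0$. Since $|e^{i\omega b}|=1$, Minkowski's inequality and (F1) give, for every bounded $\mathcal T\subset\R^m$,
\begin{equation}\label{eq:offset}
\mathsf r\big(\{(\chi(b+t_j)-\chi(b))_j:\ b\in\R,\ t\in\mathcal T\}\big)\le C\,\mathsf r(\mathcal T).
\end{equation}

\para{Step 2: two kinds of heads.}
For $y\ne k$ let $v_y=w_y-w_k$ and $u_y(x)=e^{v_y^\top x}$. Put $u_*=\max_{y\ne k}u_y$ and $U=\sum_{y\ne k}u_y$. Then
\[
\ell_k^\circ=\log_2\big(1+(u_*\wedge1)\big)\,\mathds 1(u_*\ge1/e),\qquad \psi_k=3\wedge\log_2(1+U).
\]
Since $\|v_y\|\le2$, we have $e^{-2a}\le u_y(x)/u_y(\bar x)\le e^{2a}$ on the ball $\|x-\bar x\|\le a$.

\emph{Case 1: at most one $y$ has $u_y(\bar x)\ge e^{-2a-1}$.} Call this label $y_0$, choosing any $y_0\ne k$ if there is none. Every other $u_y$ stays below $1/e$ on the ball. Hence $\ell_k^\circ\le\chi(v_{y_0}^\top x)\le\psi_k$ there.

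\emph{Case 2: at least two labels have this property.} Let $\eta=e^{-4a-1}$. Two of the $u_y$ are at least $\eta$ throughout the ball, so $U\ge u_*+\eta$. On the ball,
\[
\psi_k\ge\chi(\ln U)\ge\log_2\big(1+(u_*\wedge1)+\eta\big)\ge\ell_k^\circ+\eta/3 .
\]

For any function $F$ we have $F(x_j^{\epsilon_j})-F(x_j^{-\epsilon_j})=\epsilon_j(F(x_j^+)-F(x_j^-))$. The supremum in the lemma is therefore at most $\max\{X_1,X_2-\eta m/3\}$, where
\begin{align*}
X_1&=\sup_{\|v\|\le2}\Big|\sum_j\epsilon_j\big(\chi(v^\top x_j^+)-\chi(v^\top x_j^-)\big)\Big|,\\
X_2&=\sup_W\Big|\sum_j\epsilon_j\big(\chi(\ln U(x_j^+))-\chi(\ln U(x_j^-))\big)\Big|.
\end{align*}

\para{Step 3: fluctuations.}
In each difference, add and subtract the value at $\bar x$, and treat the $+$ and $-$ points separately. Let $\xi_j=x_j^\pm-\bar x$ for one fixed choice of sign. The set $\mathcal T_1=\{(v^\top\xi_j)_j:\|v\|\le2\}$ has $\mathsf r(\mathcal T_1)\le2\sqrt Q$. By Eq.~\eqref{eq:offset}, $\E X_1\le C\sqrt Q$.

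For $X_2$, write
\[
\ln U(\bar x+\xi_j)=\ln U(\bar x)+\ln\Big(1+\sum_{y\ne k}\frac{u_y(\bar x)}{U(\bar x)}\big(e^{v_y^\top\xi_j}-1\big)\Big).
\]
The vector of last terms arises from $\mathcal T_1$ in three steps: apply $t\mapsto e^t-1$, take a convex combination, and apply $t\mapsto\ln(1+t)$. Both maps vanish at $0$ and are $e^{2a}$-Lipschitz on the ranges that occur. Convex combinations do not increase $\mathsf r$. By (F1) and Eq.~\eqref{eq:offset}, $\E X_2^2\le Ce^{8a}Q$.

Finally, $(X-s)_+\le X^2/(4s)$ for $s>0$. Thus
\[
\E\max\{X_1,X_2-\eta m/3\}\le\E X_1+\frac{3\,\E X_2^2}{4\eta m}\le C\sqrt Q+Ce^{12a}\frac Qm .
\]
The lemma follows from $Q/m\le a\sqrt{Q/m}\le e^a\sqrt{Q/m}$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

\noindent\textbf{Step 1: pairing within classes.}
Let $x_{k1},\dots,x_{kn}$ be the normalized features of class $k$. Form $n'=\lfloor n/2\rfloor\ge n/3$ disjoint pairs $(x_{kj}^+,x_{kj}^-)=(x_{k,2j-1},x_{k,2j})$. Define
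\begin{align*}
\Gamma&=\sup_W\sum_k\alpha_k\Big[\E_{\mathbb P_k}\ell_k^\circ(W,x)-\frac1n\sum_{i=1}^n\psi_k(W,x_{ki})\Big],\\
H&=\E_\epsilon\sup_W\sum_k\frac{\alpha_k}{n'}\sum_{j=1}^{n'}\Big[\ell_k^\circ(W,x_{kj}^{\epsilon_{kj}})-\psi_k(W,x_{kj}^{-\epsilon_{kj}})\Big].
\end{align*}
An average over $n$ points is the mean of the averages over their $n'$-subsets. By Jensen's inequality and exchangeability, $\E\Gamma$ does not decrease if the empirical average is taken over the points $x_{kj}^-$ only. By Jensen's inequality again, it does not decrease if $\E_{\mathbb P_k}$ is then replaced by the average over the independent points $x_{kj}^+$. Swaps within pairs preserve the law of the sample. Hence
\begin{equation}\label{eq:sym}
\E\Gamma\le\E H.
\end{equation}
Changing one example of class $k$ changes $\Gamma-H$ by at most $3\alpha_k/n+3\alpha_k/n'\le12\alpha_k/n$. By (F2), with probability at least $1-\delta$,
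\[
\Gamma\le H+12\|\alpha\|\sqrt{\ln(1/\delta)/(2n)} .
\]
Since $\psi_k\le\ell_{\bm\gamma,\mathsf{ce}}/\ln2$, it remains to prove a deterministic estimate. We show that for any sample and any centers $\bar x_k$,
\begin{equation}\label{eq:det}
H\le C\,\fC_\alpha(M,S),\quad\text{where } M_k=\|\bar x_k\|^2,\quad S_k=\frac1n\sum_i\|x_{ki}-\bar x_k\|^2 .
\end{equation}
The proposition is the case where the centers are the empirical means.

Let $\rho_{kj}=\max_\pm\|x_{kj}^\pm-\bar x_k\|$, so that $\sum_j\rho_{kj}^2\le nS_k$. Put $a=L/26$. Call a pair \emph{central} if $\rho_{kj}\le a$, and \emph{outer} otherwise. We bound the supremum in $H$ by a sum of suprema: one for the central pairs of each class, and one for all outer pairs together.

\para{Step 2: central pairs.}
Suppose class $k$ has $m\ge1$ central pairs, and let $Q\le nS_k$ be the sum of their squared radii. These pairs have the smallest radii, so $Q/m\le nS_k/n'\le3S_k$. As $e^{13a}=\sqrt{en}$, Lemma~\ref{lem:central} bounds their expected supremum by $C\sqrt{nS_k}$. It is also at most $n'$. The central pairs therefore contribute at most $C\sum_k\alpha_k(1\wedge\sqrt{S_k/n})$ to $H$.

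\para{Step 3: outer pairs.}
Let $O_k$ index the outer pairs of class $k$. We may assume $S_k>0$, since otherwise $O_k$ is empty. By Markov's inequality,
\[
|O_k|\le n\wedge(nS_k/a^2)\le676\,n\tau_k .
\]
The function $\varphi_0(s)=1\wedge(-\log_2s)$ is $(2/\ln2)$-Lipschitz on $(0,1]$, and $\ell_k^\circ\le\varphi_0(p_k)\le\psi_k$. By (F1) and the symmetry of $\epsilon$, the outer pairs contribute at most
\begin{equation}\label{eq:outer}
\frac2{\ln2}\sum_{s\in\{+,-\}}\E_\epsilon\sup_W\sum_k\frac{\alpha_k}{n'}\sum_{j\in O_k}\epsilon_{kj}\,p_k(Wx_{kj}^s).
\end{equation}
Fix $s$ and choose a maximizer $W(\epsilon)$. For $r\ge0$ put $R_{kr}=2^r\sqrt{S_k/\tau_k}$. Partition $O_k$ into the shells
\[
J_{k0}=\{j\in O_k:\rho_{kj}\le R_{k0}\},\qquad J_{kr}=\{j\in O_k:R_{k,r-1}<\rho_{kj}\le R_{kr}\}\quad(r\ge1).
\]
For $r\ge1$, we have $|J_{kr}|\le4^{1-r}n\tau_k$, and $R_{kr}<2\rho_{kj}$ on $J_{kr}$. Hence
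\begin{equation}\label{eq:shells}
\sum_r|J_{kr}|R_{kr}^2\le CnS_k,\qquad\sum_r|J_{kr}|\le Cn\tau_k,\qquad\sum_r\sqrt{|J_{kr}|}\le C\sqrt{n\tau_k}.
\end{equation}
Apply Lemma~\ref{lem:budget} with the nonempty shells of all classes as the groups. Let $v_{kr}$ be their budgets and $\theta_k=\sum_rv_{kr}$. Then $\sum_k\theta_k\le K$. By Cauchy--Schwarz and Eq.~\eqref{eq:shells},
\begin{align*}
\E\sum_{j\in O_k}\epsilon_{kj}\,p_k(W(\epsilon)x_{kj}^s)
&\le C\sum_r\sqrt{|J_{kr}|}\Big(R_{kr}\sqrt{v_{kr}}+\sqrt{v_{kr}M_k\wedge K}\Big)\\
&\le C\sqrt{n\theta_kS_k}+C\sqrt{n\tau_k(\theta_kM_k\wedge K)} .
\end{align*}
The left side is also at most $|O_k|\le Cn\tau_k$. Multiplying by $\alpha_k/n'$ and summing shows that Eq.~\eqref{eq:outer} is at most $C\,\fC_\alpha(M,S)$. Together with Step~2, this proves Eq.~\eqref{eq:det}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\noindent\textbf{Upper bound.}
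Each bracket in Eq.~\eqref{eq:C} is jointly concave in $(\theta_k,S_k)$, because sums, minima and geometric means of nonnegative concave functions are concave. Hence $\fC_\alpha$ is concave in $S$. It is also nondecreasing in $M$ and $S$. Apply Eqs.~\eqref{eq:sym} and~\eqref{eq:det} with the population means as centers, and then Jensen's inequality. This gives $\fG^\circ_\alpha\le C\,\fC_\alpha(M,S)$.

\para{Plan of the lower bounds.}
Let $(\fG_*,M')$ stand for either $(\fG_\alpha^\circ(M,S),M)$ or $(\fG_\alpha(M,S),M/L^2)$. Let $\theta$ attain the maximum in $\fC_\alpha(M',S)$. Then $\fC_\alpha(M',S)\le T_1+T_2+T_3$, where
\begin{gather*}
T_1=\sum_k\alpha_k\Big(1\wedge\sqrt{S_k/n}\Big),\qquad
T_2=\sum_k\alpha_k\Big(\tau_k\wedge\sqrt{\theta_kS_k/n}\Big),\\
T_3=\sum_k\alpha_k\Big(\tau_k\wedge\sqrt{\tau_k(\theta_kM_k'\wedge K)/n}\Big).
\end{gather*}
Let $\kappa\ge3$ be a constant fixed at the end. The constants $c,C$ below do not depend on it. Put
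\[
a=\kappa L,\qquad A=a+\ln K,\qquad\zeta=3ne^{-a},\qquad B=K\wedge n,\qquad C_0=256\kappa^2 .
\]
Then $M_k\ge256A^2$. We will show that
\begin{equation}\label{eq:three}
\fG_*\ge c\,\kappa^{-2}T_i-2\zeta\qquad(i=1,2,3).
\end{equation}
All three bounds use one construction. Its parameters are masses $q_k\in(0,1]$, integers $1\le m_k\le B-1$, and costs $\omega_k\in(0,1]$ with $\sum_k(m_k+1)\omega_k\le3K$. For $T_1$ we take $q_k=m_k=\omega_k=1$. For $T_2$ and $T_3$ we specify $\omega_k$ later and take
\begin{equation}\label{eq:params}
q_k=\frac{\tau_k}{8\kappa^2},\qquad
m_k=\big(\lfloor\theta_k/\omega_k\rfloor+1\big)\wedge(B-1)\ \ge\ \tfrac12\big((\theta_k/\omega_k)\wedge K\wedge n\big).
\end{equation}
Then $(m_k+1)\omega_k\le\theta_k+2$, so the constraint on the costs holds.

\para{Assigning competitors.}
Form $\lfloor K/B\rfloor$ disjoint blocks of $B$ labels each, possibly leaving some labels over. All labels start with load zero. For each class $k$ in turn, choose a block $\beta(k)$ of least total load, and add $\omega_k$ to its $m_k+1$ least loaded labels. Let $\mathcal Y_k$ consist of $m_k$ of these labels, all different from $k$.

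A chosen block has load at most $3K/\lfloor K/B\rfloor\le6B$ before the addition, and so at most $7B$ after it. By induction, any two loads within a block differ by at most one. Therefore
\begin{equation}\label{eq:load}
\sum_{k:\,y\in\mathcal Y_k}\omega_k\le8\qquad\text{for every label }y .
\end{equation}

\para{The distributions.}
Take mutually orthonormal vectors $e_y,r_y,o_y$ for $y\in[K]$, $b_\beta$ for each block $\beta$, and $u_{kl}$ for $k\in[K]$ and $l\in[D]$, where $D$ is large. Let $A_k=a$ if $k\in\beta(k)$, and $A_k=A$ otherwise. Put
\[
\bar x_k=2(A-a)\,b_{\beta(k)}+2A_ke_k+\tfrac12\sqrt{M_k}\,o_k,\qquad\sigma_k^2=\frac{S_k}{2q_k}.
\]
A normalized feature of class $k$ equals $\bar x_k$ with probability $1-q_k$. With probability $q_k$ it equals
\[
\bar x_k+2a\,r_y+\sigma_ku_{kl},
\]
where $y\in\mathcal Y_k$ and $l\in[D]$ are independent and uniform. We call this a point of \emph{type} $(k,y)$. The unnormalized feature is obtained by multiplying by $\gamma_k/\Lambda$.

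The squared norm of the mean is at most $12A^2+M_k/4+S_k/D$, which is at most $M_k$ for large $D$. If $q_k=m_k=1$, the variance is at most $\sigma_k^2\le S_k$. Under Eq.~\eqref{eq:params}, it is at most $q_k(4a^2+\sigma_k^2)=L^2\tau_k/2+S_k/2\le S_k$. So the distributions are admissible. Let $N_{ky}$ be the number of training points of type $(k,y)$. It is binomial with mean $\nu_k=nq_k/m_k$.

\para{The base head.}
Let $w_y^0=\frac12(e_y+r_y+b_\beta)$, where $\beta$ is the block containing $y$; the last vector is omitted if there is no such block. At $\bar x_k$, label $k$ has score $A$, the other labels of $\beta(k)$ have score $A-a$, and all remaining labels have score $0$. At a point of type $(k,y)$, the score of $y$ rises to $A$ and nothing else changes.

We will modify $w_y^0$ only along the directions $o_k$ and $u_{kl}$ with $y\in\mathcal Y_k$. The coefficients will be negative, with total squared norm at most $\omega_k/64$ for each such $k$. By Eq.~\eqref{eq:load}, the modified rows satisfy $\|w_y\|^2\le7/8$. These modifications only lower the scores of wrong labels.

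Since $(Be^{-a}+Ke^{-A})/\ln2\le\zeta$, every such head satisfies
\begin{equation}\label{eq:celoss}
-\log_2p_k(Wx)\le
\begin{cases}
\zeta,&x=\bar x_k,\\
\log_2(1+e^{-\lambda})+\zeta,&x\text{ has type }(k,y)\text{ and }(w_k-w_y)^\top x=\lambda .
\end{cases}
\end{equation}
We may count the ties $\lambda=0$ as errors. Indeed, raising the coefficient of $r_y$ in each $w_y$ by an arbitrarily small amount keeps the head admissible and breaks these ties against the true label. It does not decrease either risk, and it changes the cross-entropy continuously.

\para{Using the spread: $T_1$ and $T_2$.}
Take $\omega_k=1$. With probability at least $1-Kn^2/D$, no direction $u_{kl}$ occurs twice in the sample. On this event, for each type $(k,y)$ with $N_{ky}\ge1$, subtract from $w_y^0$ the sum of the directions $u_{kl}$ of its training points, divided by $8\sqrt{N_{ky}}$. This vector has squared norm $1/64$. Off the event, use the base head, whose gap is at least $-1-\zeta$.

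On the event, the training points of type $(k,y)$ have $\lambda=\sigma_k/(8\sqrt{N_{ky}})$. Typed test points with an unseen direction still have $\lambda=0$, so $\cR_k\ge q_k(1-n/D)$. By concavity, $1-\log_2(1+e^{-\lambda})\ge\frac12(1\wedge\lambda)$ for $\lambda\ge0$. Also, $q_k=\frac1n\sum_y\E N_{ky}$. Using Eq.~\eqref{eq:celoss} and letting $D\to\infty$, we obtain
\begin{equation}\label{eq:spreadgap}
\fG_*\ge\sum_k\frac{\alpha_k}{16n}\sum_{y\in\mathcal Y_k}\E\big[N_{ky}\wedge\sigma_k\sqrt{N_{ky}}\big]-\zeta .
\end{equation}
If $q_k=m_k=1$, then $N_{ky}=n$ and $\sigma_k^2=S_k/2$. This proves Eq.~\eqref{eq:three} for $T_1$.

Under Eq.~\eqref{eq:params} we have $\sigma_k\ge1$. Let $N'\sim\mathrm{Bin}(n-1,q_k/m_k)$, so that $N'\le2\nu_k$ with probability at least $1/2$. By size-biasing,
\[
\E\big[N_{ky}\wedge\sigma_k\sqrt{N_{ky}}\big]=\nu_k\,\E\Big[1\wedge\frac{\sigma_k}{\sqrt{1+N'}}\Big]
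\ge\frac{\nu_k\wedge\sigma_k\sqrt{\nu_k}}{2\sqrt3}.
\]
Class $k$ thus contributes at least $c\,\alpha_k(q_k\wedge\sqrt{m_kS_k/n})$ to Eq.~\eqref{eq:spreadgap}. Now $m_k\ge\frac12(\theta_k\wedge n)$ and $\sqrt{S_k}\ge\tau_k$. This proves Eq.~\eqref{eq:three} for $T_2$.

\para{Using the means: $T_3$.}
Let $\lambda_0=1$ for the margin risk and $\lambda_0=a$ for the 0-1 risk. Take $\omega_k=256\lambda_0^2/M_k\le1$ in Eq.~\eqref{eq:params}. Whenever $N_{ky}>\nu_k$, subtract $2\lambda_0o_k/\sqrt{M_k}$ from $w_y^0$. This vector has squared norm $\omega_k/64$. It gives $\lambda=\lambda_0$ to all points of type $(k,y)$, while the unmodified types keep $\lambda=0$.

Put $\Delta_{ky}=(\nu_k-N_{ky})/n$, and set aside the term $\zeta$ in Eq.~\eqref{eq:celoss}. Each type contributes to the gap of its class as follows.
\begin{itemize}
\item If $\Delta_{ky}\ge0$, it contributes at least $\Delta_{ky}$.
\item If $\Delta_{ky}<0$, then for the margin risk it contributes at least $\log_2(1+e^{-1})\,\Delta_{ky}\ge\frac12\Delta_{ky}$, because its points have normalized margin exactly one.
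\item If $\Delta_{ky}<0$, then for the 0-1 risk it contributes at least $-\frac{N_{ky}}n\log_2(1+e^{-a})\ge-\frac{N_{ky}}n\zeta$.
\end{itemize}
Since $\E\Delta_{ky}=0$, for both risks we get
\[
\fG_*\ge\frac14\sum_k\alpha_k\sum_{y\in\mathcal Y_k}\E|\Delta_{ky}|-2\zeta .
\]
The variable $X=N_{ky}-\nu_k$ has variance $V\in[\nu_k/2,\nu_k]$, and $\E X^4\le V+3V^2$. By H\"older's inequality,
\[
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}\ge\frac V{\sqrt{1+3V}}\ge\frac14\big(\nu_k\wedge\sqrt{\nu_k}\big).
\]
Class $k$ thus contributes at least $c\,\alpha_k(q_k\wedge\sqrt{q_km_k/n})$. We have $\theta_k/\omega_k\ge\theta_kM_k'/(256\kappa^2)$ and $\sqrt{\tau_k}\ge\tau_k$. With Eq.~\eqref{eq:params}, this proves Eq.~\eqref{eq:three} for $T_3$.

\para{Conclusion.}
Summing Eq.~\eqref{eq:three} over $i$ gives $\fC_\alpha(M',S)\le C\kappa^2(\fG_*+2\zeta)$. Since $S_k\ge n^{-2}$, we have $\fC_\alpha(M',S)\ge T_1\ge n^{-3/2}$. Hence
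\[
\zeta=3n(en)^{-\kappa}\le3e^{-\kappa}\,\fC_\alpha(M',S).
\]
Fix $\kappa$ so large that $6C\kappa^2e^{-\kappa}\le1/2$. Then $\fG_*\ge\fC_\alpha(M',S)/(2C\kappa^2)$. The remaining inequality $\fC_\alpha(M/L^2,S)\ge\fC_\alpha(M,S)/L$ is immediate from Eq.~\eqref{eq:C}. \qed

\subsection{Proof of Proposition~\ref{prop:second}}

The loss $\varphi_0(p_k(Wx))=1\wedge(-\log_2p_k(Wx))$ takes values in $[0,1]$. It dominates the 0-1 loss and is at most $\ell_{\bm\gamma,\mathsf{ce}}/\ln2$. We use the Rademacher bound of \citet[Theorem~3.3]{mohri}, whose proof needs only that the examples are independent. Combined with (F1), it gives, with probability at least $1-\delta$ and for all $f$,
\[
\cR(f)\le\frac1{\ln2}\Rce(f)+\frac4{N\ln2}\,\E_\epsilon\sup_W\sum_{k,i}\epsilon_{ki}\,p_k(Wx_{ki})+3\sqrt{\frac{\ln(2/\delta)}{2N}} .
\]
Apply Lemma~\ref{lem:budget} to a maximizer $W(\epsilon)$, with singleton groups, center $0$ and radii $\|x_{ki}\|$. The expected supremum is at most
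\[
\frac{\sqrt\pi}2\sum_{k,i}\|x_{ki}\|\sqrt{v_{ki}}\le\frac{\sqrt\pi}2\sqrt{K\sum_{k,i}\|x_{ki}\|^2}
=\frac{\sqrt\pi}2\sqrt{N\sum_k(\hat M_k+\hat S_k)} .
\]
This proves the upper bound.

For the converse, apply Proposition~\ref{prop:lower} with $M=S=V/2$, so that $\tau_k=1$. Choose $\theta_k=KV_k/\sum_jV_j$. By assumption $\theta_kS_k/n\le1$, and therefore
\[
\fG(V/2,V/2)\ge\frac cK\sum_k\sqrt{\frac{\theta_kS_k}n}=c\sqrt{\frac1{2N}\sum_kV_k}.\tag*{$\square$}
\]

\end{document}
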